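\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Exp}[1]{\mathrm{e}^{#1}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PX}{\P_{\X}}
\newcommand{\PY}{\P_{\Y}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Large Deviations for Hidden-Markov Processes\\ without Joint Decoupling}
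\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph*{Abstract}
We prove a joint large deviation principle, with polynomial error terms at finite length, for the log-likelihoods that finitely many hidden-Markov models assign to a sample of a hidden-Markov process. Nothing is assumed beyond finiteness of the alphabet and of the state spaces. The principle holds along each residue class modulo an integer determined by the zero entries of the models. Examples show that the residue classes are needed, that the rate function can have infinitely many discontinuities, and that no single exponent works in all error terms. The proof replaces decoupling with a procedure for rescaling strings, based on factorization forests.

\section{Introduction}

Estimators of the cross entropy rate that are built on string matching~\cite{WZ89,ZM93} are governed by the log-likelihood that one source assigns to a sample of another. Barnfield, Grondin, Pozzoli and Raqu\'epas~\cite{BGPR,BGPRb} proved strong consistency of such an estimator for hidden-Markov processes by studying the cumulant-generating function of this random variable near the origin. The corresponding large deviation principle (LDP) has been established only under a joint assumption on the two sources, which hidden-Markov processes need not satisfy. This paper settles the question for all of them.

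We fix a finite alphabet $\cA$. A string $a\in\cA^n$ has length $|a|=n$ and determines a cylinder $[a]\subseteq\cA^\nn$. An $\cA$-valued process $\Y=(Y_n)_{n=1}^\infty$ has law $\PY$, and $Y_1^n$ stands for $Y_1\dotsm Y_n$. The underlying probability measure is denoted by $\Prob$, and $\ln 0=-\infty$.

\subsection{Log-likelihoods}

Consider two processes $\X$ and $\Y$ such that
\begin{equation}\label{eq:supp}
    \PX[a]>0 \quad\text{whenever}\quad \PY[a]>0.
\end{equation}
The cross entropy rate is the limiting mean of $-\frac1n\ln\PX[Y_1^n]$, and the \emph{pressure} of~\cite{BGPR} is
\[
    \bar q(\alpha):=\limsup_{n\to\infty}\frac{q_n(\alpha)}{n},
    \qquad
    q_n(\alpha):=\ln\sum_{a\in\cA^n:\,\PY[a]>0}\PX[a]^{-\alpha}\,\PY[a].
\]
Two related random variables are the \emph{log-likelihood ratio} and the \emph{waiting time},
\[
    \sigma_n:=\ln\frac{\PY[Y_1^n]}{\PX[Y_1^n]},
    \qquad
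    W_n:=\inf\{j\geq1: X_j^{j+n-1}=Y_1^n\}.
\]
The first is the optimal statistic in binary hypothesis testing, and is the entropy production when $\X$ is the time reversal of $\Y$. The second gives the Wyner--Ziv estimator $\frac1n\ln W_n$ of the cross entropy rate.

Random variables $Z_n$ satisfy the LDP along an infinite set of integers, with lower semicontinuous rate function $I$, if
\[
    -\inf_{\operatorname{int}E}I\leq\liminf_n\tfrac1n\ln\Prob\{Z_n\in E\}
    \leq\limsup_n\tfrac1n\ln\Prob\{Z_n\in E\}\leq-\inf_{\operatorname{cl}E}I
\]
for all Borel sets $E$, the limits being taken along that set.

\subsection{Hidden-Markov processes}

By a hidden-Markov process (HMP) we mean a process whose law has the form
\begin{equation}\label{eq:hmp}
    \P[a]=\pi M_a\mathbf 1,\qquad M_a:=M_{a_1}\dotsm M_{a_n},
\end{equation}
where $\pi$ is a probability vector and the $M_b$, $b\in\cA$, are finite nonnegative matrices with a stochastic sum. A hidden chain $(\pi,P)$ with emission matrix $R$ gives $M_b(s,s')=R_{s,b}P_{s,s'}$. Conversely, \eqref{eq:hmp} is the law of a function of a Markov chain on the triples $(s,b,s')$ with $M_b(s,s')>0$. We call the HMP \emph{irreducible} if $\sum_bM_b$ is irreducible and $\pi$ is its stationary vector, and \emph{primitive} if that matrix is moreover aperiodic. Our main theorem requires neither property.

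\subsection{Decoupling and earlier results}

The law of an irreducible HMP is \emph{decoupled}~\cite{BCJP}: there are constants $C_0$ and $\tau$ such that, for all strings $a$ and $a'$,
\begin{equation}\label{eq:dec}
    \P[aa']\leq C_0\,\P[a]\P[a']
    \qquad\text{and}\qquad
    \P[a\xi a']\geq C_0^{-1}\,\P[a]\P[a']\ \text{ for some }|\xi|\leq\tau.
\end{equation}
The closest earlier results are due to Cuneo, Jak\v si\'c, Pillet and Shirikyan~\cite{CJPS} and to Cuneo and Raqu\'epas~\cite{CR}. They give LDPs with convex rate functions for $\frac1n\sigma_n$, $-\frac1n\ln\PX[Y_1^n]$ and $\frac1n\ln W_n$, for laws that need not be hidden-Markov. They require \emph{joint} decoupling, which means that the same string $\xi$ can be used in~\eqref{eq:dec} for both laws. This holds for irreducible HMPs when $\PX=\PY$ or when all the matrices are positive, but not in general.

Other approaches have similar limits. The G\"artner--Ellis theorem~\cite{DZ} only produces convex rate functions. The thermodynamic formalism of~\cite{FL} concerns the norm of one irreducible family of nonnegative matrices, and the LDP of~\cite{Se} concerns invertible matrices under an irreducibility assumption. Nonconvex rate functions are known for additive functionals of reducible hidden chains~\cite{ATBA}, but the log-likelihood of an HMP is not an additive functional.

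\subsection{Main result}

Let $\Y$ be an HMP, let $\P_1,\dots,\P_J$ be laws of HMPs, and set
\[
    Z_n:=\Big(-\tfrac1n\ln\P_1[Y_1^n],\ \dots,\ -\tfrac1n\ln\P_J[Y_1^n]\Big).
\]
By~\eqref{eq:hmp}, there is a constant $K$ such that $Z_n$ takes values in the compact space $\cZ:=([0,K]\cup\{\infty\})^J$. We use the maximum distance on $\cZ$, with $\infty$ at distance $0$ from itself and at infinite distance from $[0,K]$. The closed $\delta$-neighborhood of $E\subseteq\cZ$ is denoted by $E^\delta$.

\begin{theorem}\label{thm:main}
    There exist $p,n_0\in\nn$, constants $C,\gamma>0$ and lower semicontinuous functions $I_0,\dots,I_{p-1}:\cZ\to[0,\infty]$ with the following property. If $n\geq n_0$, $n\equiv r \pmod p$ and $\delta_n:=Cn^{-\gamma}$, then every $E\subseteq\cZ$ satisfies
    \begin{align}
        \tfrac1n\ln\Prob\{Z_n\in E\}&\leq-\inf_{E^{\delta_n}}I_r+\delta_n,\label{eq:upper}\\
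        \tfrac1n\ln\Prob\{Z_n\in E^{\delta_n}\}&\geq-\inf_{E}I_r-\delta_n.\label{eq:lower}
    \end{align}
    In particular, $Z_n$ satisfies the LDP along $r+p\nn$ with rate function $I_r$. The period $p$ depends only on which entries of the matrices in~\eqref{eq:hmp} vanish, and $\gamma$ depends only on their sizes.
\end{theorem}

For a pair of processes, $Z_n$ and $I_r$ will refer to the case $J=1$, $\P_1=\PX$.

\begin{corollary}\label{cor:pairs}
    Let $\X$ and $\Y$ be HMPs satisfying~\eqref{eq:supp}. For suitable $p$, $C$ and $\gamma$, and for every $r$, the following hold.
    \begin{enumerate}
        \item[i.] For all real $\alpha$ and all $n\geq n_0$, we have $\bar q(\alpha)=\sup_{z\in[0,K]}(\alpha z-I_r(z))$ and
        \[
            |q_n(\alpha)/n-\bar q(\alpha)|\leq C(1+|\alpha|)n^{-\gamma}.
        \]
        \item[ii.] The sequence $\frac1n\sigma_n$ satisfies the LDP along $r+p\nn$. If $\Y$ is irreducible and $\PX$ is the law of its time reversal, then the rate function obeys the Gallavotti--Cohen symmetry $I^\sigma_r(-s)=I^\sigma_r(s)+s$.
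        \item[iii.] If $\X$ is irreducible and independent of $\Y$, then $\frac1n\ln W_n$ satisfies the LDP on $[0,\infty)$ along $r+p\nn$, with rate function $s\mapsto\inf_{s\leq z\leq K}(I_r(z)+z-s)$.
    \end{enumerate}
\end{corollary}

The formula in Part~iii is the one found in~\cite{CR} under joint decoupling. The next result shows that the form of Theorem~\ref{thm:main} cannot be simplified, even for mixing processes.

\begin{proposition}\label{prop:sharp}
    Among pairs of primitive HMPs satisfying~\eqref{eq:supp}:
    \begin{enumerate}
        \item[i.] there is a fully supported pair, related by time reversal, for which neither $Z_n$ nor $\frac1n\sigma_n$ satisfies the LDP along $\nn$;
        \item[ii.] there is a pair for which each $I_r$ has infinitely many discontinuities, and hence is not a minimum of finitely many convex rate functions;
        \item[iii.] for every $\gamma>0$, there is a pair for which Theorem~\ref{thm:main} fails with that exponent.
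    \end{enumerate}
\end{proposition}

The theorem also cannot follow from~\eqref{eq:dec} alone: Remark~\ref{rem:dec} gives two decoupled laws for which the LDP fails along every arithmetic progression.

Section~\ref{sec:prelim} collects algebraic preliminaries. Theorem~\ref{thm:main} and Corollary~\ref{cor:pairs} are proved in Section~\ref{sec:proof}, and Proposition~\ref{prop:sharp} in Section~\ref{sec:ex}.

\section{Zero patterns of hidden-Markov processes}
\label{sec:prelim}

A product of nonnegative matrices involves no cancellation, so the positions of its zeros are computed in a finite semigroup. This section describes the tools that exploit this fact. The use of factorization forests to approximate normalized products of tropical matrices is due to Colcombet and Daviaud~\cite{CD}; see also~\cite{DGM}. We need to treat ordinary products, with errors that are uniform in the alphabet, since that uniformity will allow us to count strings.

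Let $\cB$ be any finite alphabet and let $(M_b)_{b\in\cB}$ be nonnegative $d\times d$ matrices whose nonzero entries lie in $[\Exp{-B},\Exp{B}]$, where $B\geq1$. For a string $w$ over $\cB$, set
\[
    F(w):=B^{-1}\ln M_w,
\]
with the logarithm taken entrywise. The matrix of the empty string is the identity.

\subsection{Max-plus inequalities}

For $d\times d$ matrices $x,y$ with entries in $\mathbb R\cup\{-\infty\}$, let
\[
    (x\otimes y)(i,j):=\max_l\,\big(x(i,l)+y(l,j)\big).
\]
For $\lambda\geq0$, the matrix $\lambda x$ is obtained by multiplying the finite entries of $x$ by $\lambda$. Thus $\lambda(x\otimes y)=\lambda x\otimes\lambda y$. We call $0x$ the \emph{pattern} of $x$, and write $\varphi(w)$ for the pattern of $F(w)$. The $2^{d^2}$ patterns form a semigroup under $\otimes$, and $\varphi(ww')=\varphi(w)\otimes\varphi(w')$.

If $x$ and $y$ have the same pattern, let $\rho(x,y)$ be the largest absolute difference between corresponding finite entries (zero if there are none). Otherwise, let $\rho(x,y)=\infty$. Expanding products over paths, and using that an entry of a product of $k$ matrices involves at most $d^{k-1}$ paths, we obtain
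\begin{align}
    \rho(x_1\otimes\dots\otimes x_k,\ y_1\otimes\dots\otimes y_k)&\leq\textstyle\sum_j\rho(x_j,y_j),\label{eq:lip}\\
    \rho\big(F(w_1\dotsm w_k),\ F(w'_1\dotsm w'_k)\big)&\leq\textstyle\sum_j\rho\big(F(w_j),F(w_j')\big),\label{eq:subst}\\
    \rho\big(F(w_1\dotsm w_k),\ F(w_1)\otimes\dots\otimes F(w_k)\big)&\leq(k-1)\ln d,\label{eq:trop}\\
    \rho\big(F(w),\varphi(w)\big)&\leq(1+\ln d)\,|w|.\label{eq:size}
\end{align}

\subsection{Idempotent patterns}

\begin{definition}
    Let $e$ be a pattern with $e\otimes e=e$. A matrix $x$ is \emph{$e$-saturated} if it has pattern $e$ and $e\otimes x\otimes e=x$. We then write $\diag x$ for the vector of its finite diagonal entries.
\end{definition}

A long product of saturated matrices depends on little more than their diagonals. The point of Part~ii below is that the bound does not grow with $k$.

\begin{lemma}\label{lem:sat}
    \leavevmode
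    \begin{enumerate}
        \item[i.] If $x$ and $y$ are $e$-saturated and $\lambda\geq0$, then so are $\lambda x$ and $x\otimes y$, and $\diag(x\otimes y)=\diag x+\diag y$.
        \item[ii.] If $x_l$ and $y_l$ are $e$-saturated and $\diag x_l=\diag y_l$ for $l=1,\dots,k$, then
        \[
            \rho(x_1\otimes\dots\otimes x_k,\ y_1\otimes\dots\otimes y_k)\leq d\,\max_l\rho(x_l,y_l).
        \]
    \end{enumerate}
\end{lemma}

\begin{proof}
    Write $i\to j$ if $e(i,j)=0$. This relation is transitive because $e$ is idempotent. If $x$ is saturated, then $x(i,j)\geq x(i',j')$ whenever $i\to i'$ and $j'\to j$. Consequently,
    \begin{equation}\label{eq:class}
        x(i,j)=x(j,i)=x(i,i)\qquad\text{whenever } i\to j\to i.
    \end{equation}
    A matrix with pattern $e$ is saturated if and only if $e\otimes x=x=x\otimes e$, and this is preserved by products and multiples. If $i\to i$, only the indices $j$ with $i\to j\to i$ contribute to $(x\otimes y)(i,i)$, so~\eqref{eq:class} gives Part~i.

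    The two products in Part~ii are maxima over the same paths $i_0\to i_1\to\dots\to i_k$. At a step with $i_l\to i_{l-1}$, we have $x_l(i_{l-1},i_l)=y_l(i_{l-1},i_l)$ by~\eqref{eq:class}. After any other step, transitivity prevents the path from visiting $i_{l-1}$ again. A path therefore has at most $d$ steps of the second kind.
\end{proof}

\subsection{Factorization forests}

Let $\cW_0:=\cB$. Let $\cW_{h+1}$ consist of the strings in $\cW_h$, the concatenations of two such strings, and the concatenations $w_1\dotsm w_k$ of any number of strings in $\cW_h$ for which $\varphi(w_1)=\dots=\varphi(w_k)$ is idempotent.

\begin{theorem}[Simon~\cite{Si}]\label{thm:simon}
    If $\varphi$ is a morphism from the nonempty strings over $\cB$ to a finite semigroup $S$, then every nonempty string belongs to $\cW_{9\#S}$.
\end{theorem}

In our setting, the height $9\cdot2^{d^2}$ suffices, whatever the alphabet.

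\section{Proof of the main result}
\label{sec:proof}

Decoupling arguments build long strings by gluing short ones together. Here, gluing can change a likelihood by an exponential factor, whichever connecting string is used. Instead, we stretch or shrink a string from the inside, so that the logarithms of all its matrix entries are multiplied by nearly the same factor.

\begin{lemma}\label{lem:rescale}
    There are constants $C$ and $c$, depending only on $d$, with the following property. For every string $w$ over $\cB$, every $\lambda\geq0$ and every $L\in\nn$, there is a string $w'$ over $\cB$ such that
    \[
        \rho(\ln M_{w'},\lambda\ln M_w)\leq CB\Big(\frac{\lambda|w|}{L}+(1+\lambda)L^{c}\Big).
    \]
\end{lemma}

\begin{proof}
    For a matrix $x$, let $\Delta(x):=\ln d+\inf_{w'}\rho(F(w'),x)$, where $w'$ ranges over all strings. By~\eqref{eq:lip} and~\eqref{eq:trop},
    \begin{equation}\label{eq:Delta}
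        \Delta(x)\leq\Delta(y)+\rho(x,y),\qquad
        \Delta(x\otimes y)\leq\Delta(x)+\Delta(y),\qquad
        \Delta(F(w))=\ln d.
    \end{equation}
    The prefixes of a shortest string with a given pattern have distinct patterns, so such a string has length at most $2^{d^2}$. By~\eqref{eq:size}, $\Delta(\varphi(w))$ is therefore bounded in terms of $d$.

    In view of Theorem~\ref{thm:simon}, it suffices to prove by induction on $h$ that
    \begin{equation}\label{eq:ind}
        \Delta(\lambda F(w))\leq C\Big(\frac{\lambda|w|}L+(1+\lambda)L^{2h}\Big)
        \qquad\text{for all } w\in\cW_h \text{ and } \lambda\geq0.
    \end{equation}
    In this proof, $C$ denotes constants that depend only on $d$ and $h$. For a letter $w$, we have $\Delta(\lambda F(w))\leq\ln d+|1-\lambda|$, which is the case $h=0$.

    Assume~\eqref{eq:ind} for $h$. If $z$ is a possibly empty concatenation of at most $2L$ strings in $\cW_h$, then~\eqref{eq:trop} and~\eqref{eq:Delta} give
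    \begin{equation}\label{eq:few}
        \Delta(\nu F(z))\leq C\Big(\frac{\nu|z|}L+(1+\nu)L^{2h+1}\Big)\qquad\text{for all }\nu\geq0.
    \end{equation}
    It remains to treat $w=w_1\dotsm w_k$, where $k>2L$ and the $w_j\in\cW_h$ share an idempotent pattern~$e$.

    \emph{Step 1: saturation.} Let $t:=\lfloor k/L\rfloor\geq2$. For $j=1,\dots,t$, let $s_j$ be a shortest string among $w_{(j-1)L+1},\dots,w_{jL}$. Then
    \[
        w=z_0s_1z_1\dotsm s_tz_t
        \qquad\text{and}\qquad
        t\leq\sum_j|s_j|\leq\frac{|w|}L,
    \]
    where~\eqref{eq:few} applies to each $z_j$. For $1\leq j<t$, the matrix $x_j:=e\otimes F(z_j)\otimes e$ is $e$-saturated. We use~\eqref{eq:trop} and then replace each $F(s_j)$ by $e=e\otimes e$, using~\eqref{eq:lip} and~\eqref{eq:size}. This gives
    \begin{equation}\label{eq:step1}
        \rho\big(F(w),\ F(z_0)\otimes x_1\otimes\dots\otimes x_{t-1}\otimes F(z_t)\big)\leq\frac{C|w|}L.
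    \end{equation}
    Moreover, by~\eqref{eq:size}, \eqref{eq:Delta}, \eqref{eq:few} and the bound on $\Delta(e)$,
    \begin{equation}\label{eq:xj}
        \rho(x_j,e)\leq C|z_j|,\qquad
        \Delta(x_j)\leq C,\qquad
        \Delta(\nu x_j)\leq C\Big(\frac{\nu|z_j|}L+(1+\nu)L^{2h+1}\Big).
    \end{equation}

    \emph{Step 2: grouping.} We partition $\{1,\dots,t-1\}$ into intervals $G$ from left to right, writing $\ell_G:=\sum_{j\in G}|z_j|$. If the first unused index $j$ has $|z_j|>|w|/L$, it forms a \emph{heavy} interval on its own. Otherwise, we take the longest interval starting at $j$ with $\ell_G\leq|w|/L$, and call it \emph{light}. Consecutive intervals satisfy $\ell_G+\ell_{G'}>|w|/L$, so there are at most $2L$ intervals. Let $x_G:=\bigotimes_{j\in G}x_j$. All products are taken in increasing order.

    \emph{Step 3: rescaling each interval.} For a heavy interval, let $y_G:=\lambda x_G$. For a light interval, we apply Carath\'eodory's theorem for cones in dimension at most $d+2$. It provides numbers $\nu_j\geq0$, $j\in G$, of which at most $d+2$ are nonzero, such that
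    \begin{equation}\label{eq:cara}
        \sum_{j\in G}\nu_j\,\big(1,|z_j|,\diag x_j\big)=\lambda\sum_{j\in G}\big(1,|z_j|,\diag x_j\big).
    \end{equation}
    With $\{\nu\}$ denoting the fractional part, let
    \[
        y_G:=e\otimes\bigotimes_{j\in G:\,\nu_j>0}\Big(x_j^{\otimes\lfloor\nu_j\rfloor}\otimes\{\nu_j\}x_j\Big).
    \]
    By Lemma~\ref{lem:sat}.i and~\eqref{eq:cara}, the matrices $y_G$ and $\lambda x_G$ are $e$-saturated and have the same diagonal. By~\eqref{eq:lip}, \eqref{eq:xj} and~\eqref{eq:cara}, both lie within distance $C\lambda\ell_G\leq C\lambda|w|/L$ of $e$. Lemma~\ref{lem:sat}.ii and~\eqref{eq:step1} now yield
    \begin{equation}\label{eq:step3}
        \rho\Big(\lambda F(w),\ \lambda F(z_0)\otimes\bigotimes_Gy_G\otimes\lambda F(z_t)\Big)\leq\frac{C\lambda|w|}L.
    \end{equation}

    \emph{Step 4: adding the errors.} Every interval satisfies
    \[
        \Delta(y_G)\leq C\Big(\lambda\,\#G+\frac{\lambda\ell_G}L+(1+\lambda)L^{2h+1}\Big).
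    \]
    For a heavy interval, this is the last bound in~\eqref{eq:xj}. For a light interval, use $\Delta(x_j)\leq C$ for the whole factors, whose number is at most $\sum_j\nu_j=\lambda\,\#G$. Use the last bound in~\eqref{eq:xj} for the at most $d+2$ fractional factors, together with $\sum_j\nu_j|z_j|=\lambda\ell_G$.

    There are at most $2L$ intervals, and $\sum_G\#G\leq|w|/L$ and $\sum_G\ell_G\leq|w|$. Hence, \eqref{eq:Delta}, \eqref{eq:few} and~\eqref{eq:step3} give~\eqref{eq:ind} with $h+1$ in place of $h$.
\end{proof}

We now return to the alphabet $\cA$. For $b\in\cA$, let $M_b$ be the block-diagonal matrix formed from the matrices that represent $\PY,\P_1,\dots,\P_J$, and let $d$ be its size. From here on, constants may depend on these representations.

The sets $S_n:=\{\varphi(a):a\in\cA^n\}$ satisfy $S_{n+1}=S_n\otimes S_1$ and take finitely many values. Hence, there are $n_*,p\in\nn$ such that
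\begin{equation}\label{eq:period}
    S_{n+p}=S_n\qquad\text{for all }n\geq n_*.
\end{equation}
This $p$ is the period in Theorem~\ref{thm:main}. The next lemma rescales whole sets of strings. It combines Lemma~\ref{lem:rescale} with a block version of the method of types~\cite{Cs}, in which the size of a type is carried along as one more matrix entry.

\begin{lemma}\label{lem:count}
    There are $C$, $n_0$ and $\gamma=\gamma(d)\in(0,1)$ with the following property. Let $m,n\geq n_0$ be congruent modulo $p$, and let $\delta:=C\min\{m,n\}^{-\gamma}$. For every nonempty $U\subseteq\cA^m$, there are $u\in U$ and a nonempty $V\subseteq\cA^n$ such that
    \[
        \tfrac1n\ln\#V\geq\tfrac1m\ln\#U-\delta
        \qquad\text{and}\qquad
        \rho\big(\tfrac1n\ln M_v,\tfrac1m\ln M_u\big)\leq\delta\quad\text{for all }v\in V.
    \]
\end{lemma}

\begin{proof}
    Let $c$ be the exponent of Lemma~\ref{lem:rescale} in dimension $d+2$, and set
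    \[
        \ell:=\min\{m,n\},\qquad L:=p\,\lceil\ell^{1/(c+2)}\rceil,\qquad\lambda:=n/m.
    \]
    Since $1+\lambda\leq2n/\ell$, we have
    \begin{equation}\label{eq:L}
        (1+\lambda)L^{c+1}=O(n/L).
    \end{equation}

    \emph{Step 1: types.} Say that two blocks $b,b'\in\cA^L$ have the same \emph{type} if $\ln M_b$ and $\ln M_{b'}$ have the same pattern and their finite entries have the same integer parts. The number of types is $\Theta=O(L^{d^2})$. Let $H(b)$ be the logarithm of the number of blocks of the same type as $b$. Then $0\leq H(b)\leq L\ln\#\cA$ and $\sum_b\Exp{-H(b)}=\Theta$.

    Write each $u\in\cA^m$ as $b_1\dotsm b_k\xi$, with $k=\lfloor m/L\rfloor$ blocks and $|\xi|<L$. The sum of $\exp(-\sum_iH(b_i))$ over all $u\in\cA^m$ is at most $\Theta^k(\#\cA)^L$. We can therefore fix $u\in U$ with $\sum_iH(b_i)\geq\ln\#U-k\ln\Theta-L\ln\#\cA$. By~\eqref{eq:L} and $\lambda k\leq n/L$,
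    \begin{equation}\label{eq:H}
        \lambda\sum_iH(b_i)\geq\lambda\ln\#U-O\Big(\frac{n\ln L}L\Big).
    \end{equation}

    \emph{Step 2: rescaling.} Apply Lemma~\ref{lem:rescale}, with the same $L$, to the string $b_1\dotsm b_k$ over the alphabet $\cB=\cA^L$ and to the matrices
    \[
        M_b\oplus\big(\Exp{H(b)}\big)\oplus\big(\Exp{L}\big),\qquad b\in\cB.
    \]
    Here $B=O(L)$, so the error is $O(\lambda k+(1+\lambda)L^{c+1})=O(n/L)$. We obtain blocks $b_1',\dots,b'_{k'}$ such that
    \begin{gather}
        \rho\big(\ln M_{b'_1\dotsm b'_{k'}},\ \lambda\ln M_{b_1\dotsm b_k}\big)=O(n/L),\label{eq:r1}\\
        \sum_iH(b_i')=\lambda\sum_iH(b_i)+O(n/L),\qquad k'L=\lambda kL+O(n/L).\label{eq:r2}
    \end{gather}
    Let $u':=b_1'\dotsm b'_{k'}\xi$. By~\eqref{eq:size}, $\rho(\ln M_\xi,\lambda\ln M_\xi)=O((1+\lambda)L)$. Together with~\eqref{eq:lip}, \eqref{eq:trop} and \eqref{eq:L}, the last two displays then give
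    \begin{equation}\label{eq:uprime}
        \rho(\ln M_{u'},\lambda\ln M_u)=O(n/L)
        \qquad\text{and}\qquad
        |u'|=n+O(n/L).
    \end{equation}
    Because $p$ divides $L$, we also have $|u'|\equiv|\xi|\equiv m\equiv n\pmod p$.

    \emph{Step 3: correcting the length.} Let $t$ be the least integer with $tL\geq n_*+\big||u'|-n\big|$. Then $tL=O(n/L)$, so $t\leq k'$ if $\ell$ is large enough. By~\eqref{eq:period}, there is a string $\zeta$ of length $tL+n-|u'|$ with $\varphi(\zeta)=\varphi(b_1'\dotsm b_t')$. Let
    \[
        V:=\big\{\zeta\,b''_{t+1}\dotsm b''_{k'}\,\xi\ :\ b''_i\text{ has the same type as }b_i'\text{ for each }i\big\}\subseteq\cA^n.
    \]
    By~\eqref{eq:subst} and~\eqref{eq:size}, each $v\in V$ satisfies
    \[
        \rho(\ln M_v,\ln M_{u'})\leq O(tL+|\zeta|)+k'=O(n/L).
    \]
    By~\eqref{eq:H} and~\eqref{eq:r2},
    \[
        \ln\#V=\sum_{i>t}H(b_i')\geq\lambda\ln\#U-O\Big(\frac{n\ln L}L\Big).
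    \]
    Using~\eqref{eq:uprime} and dividing by $n$, we obtain the lemma with $\gamma=1/(c+3)$.
\end{proof}

Let $\mu_n$ be the law of $Z_n$. In the following comparison, either of the two lengths may be the larger one.

\begin{lemma}\label{lem:compare}
    There is a constant $C$ such that, with $m$, $n$ and $\delta=C\min\{m,n\}^{-\gamma}$ as above,
    \[
        \tfrac1n\ln\mu_n(E^\delta)\geq\tfrac1m\ln\mu_m(E)-\delta\qquad\text{for all }E\subseteq\cZ.
    \]
\end{lemma}

\begin{proof}
    We may assume that $\mu_m(E)>0$. Consider the strings $a\in\cA^m$ with $\PY[a]>0$ for which the value of $Z_m$ lies in $E$, and sort them by the integer part of $\ln\PY[a]$. There are $O(m)$ classes. If $U$ is a class of largest probability, then
    \[
        \mu_m(E)\leq O(m)\cdot\#U\cdot\PY[u]\qquad\text{for every }u\in U.
    \]
    Take $u$ and $V$ from Lemma~\ref{lem:count}, and let $\P$ be any of $\PY,\P_1,\dots,\P_J$. By~\eqref{eq:hmp}, $\ln\P[a]$ differs by $O(1)$ from the maximum of a fixed set of entries of $\ln M_a$. Hence, for $v\in V$, the numbers $\frac1n\ln\P[v]$ and $\frac1m\ln\P[u]$ are either both $-\infty$ or differ by $O(\min\{m,n\}^{-\gamma})$.

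    If $C$ is large enough, it follows that the value of $Z_n$ at each $v\in V$ lies in $E^\delta$, and that
    \[
        \tfrac1n\ln\mu_n(E^\delta)\geq\tfrac1n\ln\#V+\min_{v\in V}\tfrac1n\ln\PY[v]\geq\tfrac1m\ln\mu_m(E)-\delta.\qedhere
    \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Fix $r$. All limits in $m$ are taken along $r+p\nn$. Following the usual Ruelle--Lanford construction, set
    \[
        I_r(z):=\sup_{\epsilon>0}\ \liminf_{m\to\infty}\ -\tfrac1m\ln\mu_m(\{z\}^\epsilon).
    \]
    This function is lower semicontinuous. Covering a compact set $E'$ with finitely many balls shows that $\limsup_m\frac1m\ln\mu_m(E')\leq-\inf_{E'}I_r$.

    Let $n\geq n_0$ be congruent to $r$. Lemma~\ref{lem:compare}, with the roles of $m$ and $n$ exchanged, gives
    \[
        \tfrac1n\ln\mu_n(E)\leq\limsup_{m\to\infty}\tfrac1m\ln\mu_m(E^{\delta_n})+\delta_n.
    \]
    Since $E^{\delta_n}$ is compact, \eqref{eq:upper} follows. For $z\in E$ and $\epsilon>0$, the lemma also gives
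    \[
        \tfrac1n\ln\mu_n(\{z\}^{\epsilon+\delta_n})\geq\limsup_{m\to\infty}\tfrac1m\ln\mu_m(\{z\}^\epsilon)-\delta_n\geq-I_r(z)-\delta_n.
    \]
    Letting $\epsilon\to0$ and optimizing over $z\in E$ proves~\eqref{eq:lower}.

    The LDP lower bound follows from~\eqref{eq:lower} applied to single points. The upper bound follows from~\eqref{eq:upper}, because $\inf_{E^\delta}I_r\to\inf_{\operatorname{cl}E}I_r$ as $\delta\to0$, by compactness and lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
    By~\eqref{eq:supp}, $Z_n\in[0,K]$ almost surely.

    \emph{Part i.} The number $\Exp{q_n(\alpha)}$ is the expectation of $\Exp{\alpha nZ_n}$. Apply~\eqref{eq:lower} to single points, and~\eqref{eq:upper} to $n$ intervals of length $K/n$ covering $[0,K]$. For $n\equiv r$, this shows that $q_n(\alpha)/n$ is within $O((1+|\alpha|)n^{-\gamma})$ of $\sup_z(\alpha z-I_r(z))$. Since $\PX[Y_1^n]$ is nonincreasing in $n$, the sequence $q_n(\alpha)$ is monotone in $n$. The limits of $q_n(\alpha)/n$ along the residue classes therefore coincide.

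    \emph{Part ii.} Apply Theorem~\ref{thm:main} to $(\P_1,\P_2)=(\PX,\PY)$, and the contraction principle to $(z_1,z_2)\mapsto z_1-z_2$. In the case of time reversal, reversing strings gives $\Prob\{\sigma_n=-t\}=\Exp{-t}\Prob\{\sigma_n=t\}$ for all $t$, which implies the symmetry.

    \emph{Part iii.} For $j\in\nn$, a union bound and the waiting-time estimate of~\cite{CDEJR}, in the form recalled in~\cite{BGPR}, give
    \[
        1-\big(1-C_0^{-1}\Exp{-nZ_n}\big)^{\lfloor(j-1)/(n+\tau)\rfloor}
        \leq\Prob\{W_n\leq j\mid Y_1^n\}\leq j\,\Exp{-nZ_n}.
    \]
    Hence, for fixed $s,\epsilon>0$, uniformly in $Y_1^n$ and for $n$ large enough,
    \begin{align}
        \Prob\{W_n\leq\Exp{ns}\mid Y_1^n\}&=\Exp{-n(Z_n-s)_++o(n)},\label{eq:W1}\\
        \Prob\{W_n>\Exp{n(Z_n+\epsilon)}\mid Y_1^n\}&\leq\exp(-\Exp{n\epsilon/2}).\label{eq:W2}
    \end{align}
    Fix $s\geq0$ and let $A_n:=\{|\frac1n\ln W_n-s|<\epsilon\}$. By~\eqref{eq:W2}, the event $A_n\cap\{Z_n<s-2\epsilon\}$ is superexponentially unlikely. The union bound and~\eqref{eq:upper}, used as in Part~i, then give
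    \[
        \limsup_{n\equiv r}\tfrac1n\ln\Prob(A_n)\leq\epsilon-\inf_{z\in[0,K]:\,z\geq s-2\epsilon}\big(I_r(z)+z-s\big).
    \]
    Conversely, fix $z\in[s,K]$ and condition on a string with $|Z_n-z|\leq\epsilon/4$. By~\eqref{eq:W1}, we have $W_n\leq\Exp{n(s+\epsilon/2)}$ with probability at least $\Exp{-n(z-s)-o(n)}$. By the union bound, we have $W_n\leq\Exp{n(s-\epsilon)}$ with probability at most $\Exp{-n(z-s)-3n\epsilon/4}$. Thus, by~\eqref{eq:lower},
    \[
        \liminf_{n\equiv r}\tfrac1n\ln\Prob(A_n)\geq-\big(I_r(z)+z-s\big).
    \]
    After optimizing over $z$, the two bounds match as $\epsilon\to0$. This gives the weak LDP~\cite[Theorem~4.1.11]{DZ}. Exponential tightness follows from~\eqref{eq:W2} and $Z_n\leq K$.
\end{proof}

\section{Examples}
\label{sec:ex}

The three subsections prove the three parts of Proposition~\ref{prop:sharp}.

\subsection{Dependence on parity}

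Let $\cA$ consist of the digits $0,1,2$ and the brackets $\langle$ and $\rangle$. Let $\cN\subseteq\nn$ contain no two consecutive integers. Consider the following probabilities on \emph{codewords}, where $k\geq1$ and $\kappa$ is a normalizing constant:
\[
    \text{each single letter}:\ \epsilon,\qquad
    \langle10^k2\rangle:\ \kappa\big(2^{-k}\mathbf 1_{k\notin\cN}+4^{-k}\big),\qquad
    \langle20^k1\rangle:\ \kappa\big(2^{-k}\mathbf 1_{k\notin\cN}+8^{-k}\big).
\]
Let $\Y$ be the stationary version of a concatenation of independent codewords. Let $\PX[a]:=\PY[\bar a]$, where $\bar a$ lists the letters of $a$ in reverse order. Both laws have full support.

When $\cN$ is the set of odd integers, the long codewords form a mixture of four geometric families, each generated by a loop of length one or two. With one more state for the boundaries between codewords, this represents $\Y$, and hence its time reversal, as a primitive HMP.

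Call $a\in\cA^n$ \emph{costly} if every way of producing it as a window in a concatenation of codewords uses at least $(n-2)/6$ one-letter codewords. Any given $j$ positions are all occupied by one-letter codewords with probability at most $(5\epsilon)^j$. The costly strings therefore have total $\PY$-probability at most $2^n(5\epsilon)^{(n-2)/6}$. We fix $\epsilon<1/100$ so small that this is $O(100^{-n})$.

\emph{Strings with a bracket.} We claim that if $a$ contains a bracket, then $a$ or $\bar a$ is costly. Take productions of $a$ and $\bar a$ that use $\nu$ and $\bar\nu$ one-letter codewords. Suppose that some digit of $a$ lies in a long codeword in both. The maximal run of digits containing it has a neighbor in $a$, and the two productions force this neighbor to be both $\langle$ and $\rangle$. This is impossible, so the number $D$ of digits in $a$ is at most $\nu+\bar\nu$.

In the first production, all but at most two of the brackets in long codewords are adjacent, within $a$, to a digit of their own codeword, and these digits are distinct. Hence, $n\leq D+(D+2)+\nu\leq3(\nu+\bar\nu)+2$, which proves the claim.

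If $\sigma_n\leq n$ at $a$, then $\PY[a]\leq\Exp{n}\PY[\bar a]$. If $Z_n\leq\ln9$ at $a$ and $n$ is large, then $\bar a$ is not costly. By the claim, the strings with a bracket that satisfy either inequality have total probability $O(10^{-n})$.

\emph{Strings without a bracket.} Such a string is produced either within one long codeword or entirely by one-letter codewords. The strings $0^n$, $10^{n-1}$, $20^{n-1}$, $0^{n-1}1$ and $0^{n-1}2$ have probability of order $2^{-n}$. So do $10^{n-2}2$ and $20^{n-2}1$, unless $n-2\in\cN$, in which case their probabilities are of order $4^{-n}$ and $8^{-n}$. All other strings without a bracket have probability of order $\epsilon^n$.

For $n-2\in\cN$, the string $10^{n-2}2$ thus gives $\frac1n\sigma_n=\ln2+O(1/n)$ and $Z_n=\ln8+O(1/n)$ with probability of order $4^{-n}$. For $n-2\notin\cN$, on the other hand,
\[
    \Prob\{\tfrac12<\tfrac1n\sigma_n<1\}+\Prob\{\ln7<Z_n<\ln9\}=O(10^{-n}).
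\]
Suppose that either sequence satisfied the LDP along a set containing infinitely many $n$ of both kinds. The upper bound would force the rate function to be at most $\ln4$ at $\ln2$, respectively $\ln8$. The lower bound would then contradict the last display. This proves Part~i.

\begin{remark}\label{rem:dec}
    Both laws satisfy~\eqref{eq:dec} for every $\cN$ as above. To see this, let $a^-$ and $a^+$ be the parts of the current codeword on the two sides of a fixed cut, both empty at a boundary. The remaining codewords are independent of them. A possible value of $a^\pm$ has probability of order $2^{-|a^\pm|}$, unless it forces the other part to be a single bracket. The joint law of $(a^-,a^+)$ is therefore at most a constant times the product of its marginals, which gives the upper bound. Given either part, the other has length at most $4$ with probability bounded below. Completing both strings to codeword boundaries in this way gives the lower bound with $\tau=8$.

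    If $\cN$ has density zero and meets every arithmetic progression infinitely often, then the LDP holds along no arithmetic progression.
\end{remark}

\subsection{Infinitely many discontinuities}
\label{ssec:jumps}

The last two examples use a common construction. Given nonnegative matrices $(N_b)_{b\in\cB}$, choose $\theta>0$ so that the row sums of $\theta\sum_bN_b$ are less than $1$. Let $M_b:=\theta N_b$, and add one letter whose matrix is positive and makes the sum stochastic. Let $\X$ be the resulting primitive HMP, and let $\Y$ be independent and uniform on $\cB$. With $\Phi(a)$ the logarithm of the sum of the entries of $N_a$,
\[
    Z_n=-\ln\theta-\tfrac1n\Phi(Y_1^n)+O(1/n).
\]
Thus $\frac1n\Phi(Y_1^n)$ has the rate functions $\tilde I_r(s):=I_r(-\ln\theta-s)$. We describe the matrices $N_b$ as weighted graphs.

Let $\cB=\{0,1,2,\langle,\rangle\}$, and consider the states $\mathsf i,\mathsf u,\mathsf v,\mathsf w,\mathsf f$ with the transitions
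\begin{align*}
    \langle&:\ \mathsf i\to\mathsf u,\ \mathsf i\to\mathsf v;
    &0,1&:\ \mathsf u\to\mathsf u,\ \mathsf v\to\mathsf v,\ \mathsf w\to\mathsf w;\\
    \rangle&:\ \mathsf v\to\mathsf f,\ \mathsf w\to\mathsf f;
    &2&:\ \mathsf u\to\mathsf u,\ \mathsf u\to\mathsf v,\ \mathsf v\to\mathsf w,\ \mathsf w\to\mathsf w.
\end{align*}
Along a path, let $t$ count the letters $1$ and $2$, and let $l$ count the transitions $\mathsf v\to\mathsf v$. Take two disjoint copies of this graph, weighted so that a path has weight $\Exp{2l-t}$ in the first and $\Exp{3t-2l}$ in the second. To ensure~\eqref{eq:supp}, add an isolated state with a loop of weight $\Exp{-1}$ for each letter.

Call $a\in\cB^n$ \emph{closed, with $j$ segments}, if $a=\langle a^{(1)}2a^{(2)}2\dotsm2a^{(j)}\rangle$ for strings $a^{(i)}$ over $\{0,1\}$. A path in either copy then selects exactly one segment, so
\begin{equation}\label{eq:Phi}
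    \Phi(a)=\max\Big\{2\max_i|a^{(i)}|-t,\ 3t-2\min_i|a^{(i)}|\Big\}+O(\ln n).
\end{equation}
Any other string either has a misplaced bracket, and then $\Phi(a)=-n$, or admits a path avoiding $\mathsf v$, and then $\Phi(a)\geq3t$.

Let $\eta$ be the binary entropy function, and let $k$ be large. The closed strings with $k$ segments of nearly equal lengths and $\lfloor n/k\rfloor$ ones satisfy $\Phi=n/k+O(\ln n)$. Hence,
\[
    \tilde I_r(1/k)\leq\ln5-\eta(1/k).
\]
Now fix $0<s<1/k$, and count the strings with $0\leq\Phi(a)\leq sn$ for large $n$.
\begin{itemize}
    \item None is closed with $j\leq k$. Indeed, averaging the two terms in~\eqref{eq:Phi} with weights $\frac34$ and $\frac14$ gives $\Phi(a)\geq n/j-O(\ln n)$.
    \item Those that are closed with $k<j\leq\sqrt n$ have $t\leq\beta n+o(n)$, where $\beta:=\frac1{3k}+\frac2{3(k+1)}<\frac1k$. There are at most $\Exp{n\eta(\beta)+o(n)}$ of them.
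    \item All others have $t\leq\frac n{3k}+o(n)$. There are at most $\exp\big(n\eta(\frac1{3k})+\frac{n\ln2}{3k}+o(n)\big)$ of them.
\end{itemize}
For $k$ large, both exponential growth rates are less than $\eta(1/k)$, and neither depends on $s$. Therefore, $\inf_{0<s<1/k}\tilde I_r(s)>\tilde I_r(1/k)$, and $\tilde I_r$ is discontinuous at $1/k$. A lower semicontinuous convex function on the line has at most two discontinuities, so Part~ii follows.

\subsection{Slow convergence}

This example uses nested counting, which is known to produce fractional growth exponents for max-plus automata~\cite{CDZ}. We apply the construction of Section~\ref{ssec:jumps} with $\cB=\{0,\dots,g-1\}$, where $g\geq2$.

For $0\leq j\leq g$, cut $a\in\cB^n$ after every letter that is at least $j$, and call the nonempty pieces \emph{$j$-segments}. The $0$-segments are the letters, and the only $g$-segment is $a$. For $j<g$, let $f_j(a)$ be the sum, over the $(j+1)$-segments, of the length of the longest $j$-segment that each contains. Let $f:=\max_jf_j$.

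For each $j<g$, take a separate copy of three states $\mathsf u,\mathsf v,\mathsf w$. Letters less than $j$ preserve the state. The letter $j$ has the transitions that the letter $2$ had above. Letters greater than $j$ lead from every state to both $\mathsf u$ and $\mathsf v$. Transitions from $\mathsf v$ have weight $\mathrm e$, and the others have weight $1$.

A path in the $j$-th copy selects at most one $j$-segment in each $(j+1)$-segment, and every such selection is possible. The largest weight of a path is thus $\Exp{f_j(a)}$. There are at most $f_j(a)$ of the $(j+1)$-segments, and hence at most $2(n+2)^{f_j(a)}$ paths. It follows that
\[
    f(a)\leq\Phi(a)\leq O(f(a)\ln n).
\]

Let $m:=\lceil n^{1/g}\rceil$, and let $a_i$ be the largest $j<g$ such that $m^j$ divides $i$. This string has $f(a)\leq m^{g-1}$, so $\Phi(a)=o(n)$. Hence, $\tilde I_r(0)\leq\ln g<\infty$ for every $r$.

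In an arbitrary string, each position lies in nested segments of lengths $1=l_0\leq\dots\leq l_g=n$, and $l_j\geq n^{-1/g}l_{j+1}$ for some $j$. One value of $j$ serves at least $n/g$ positions. The $(j+1)$-segments containing these positions have total length at least $n/g$, so
\[
    \tfrac1n\Phi(a)\geq\tfrac1nf_j(a)\geq\tfrac1g\,n^{-1/g}\qquad\text{for all }a\in\cB^n.
\]
If $\gamma>1/g$, the left-hand side of~\eqref{eq:lower} with $E=\{-\ln\theta\}$ is therefore $-\infty$ for large $n$, while the right-hand side is finite. This proves Part~iii.

\section{Conclusion}

We have shown that the log-likelihoods of finite-state HMPs always satisfy a joint LDP along residue classes, and that the only possible obstruction to an LDP along all integers is the periodicity~\eqref{eq:period} of the zero patterns. The pressure determines only the convex envelope of the rate functions, which can miss both their dependence on the residue and infinitely many discontinuities. We have no closed formula for these functions, and the exponent $\gamma$ given by the proof is probably far from optimal for a given number of states.

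\begin{thebibliography}{99}
\small

\bibitem{ATBA} F.~Angeletti, H.~Touchette, E.~Bertin and P.~Abry, ``Large deviations for correlated random variables described by a matrix product ansatz,'' \emph{J.\ Stat.\ Mech.}, 2014. arXiv:1310.6952.

\bibitem{BGPR} N.~Barnfield, R.~Grondin, G.~Pozzoli and R.~Raqu\'epas, ``Ziv--Merhav estimation for hidden-Markov processes,'' \emph{IEEE Int.\ Symp.\ Inf.\ Theory}, 2024. arXiv:2408.08809.

\bibitem{BGPRb} N.~Barnfield, R.~Grondin, G.~Pozzoli and R.~Raqu\'epas, ``On the Ziv--Merhav theorem beyond Markovianity II: leveraging the thermodynamic formalism,'' arXiv:2312.02098.

\bibitem{BCJP} T.~Benoist, N.~Cuneo, V.~Jak\v si\'c and C.-A.~Pillet, ``On entropy production of repeated quantum measurements II. Examples,'' \emph{J.\ Stat.\ Phys.}, vol.~182, 2021. arXiv:2012.03885.

\bibitem{CD} T.~Colcombet and L.~Daviaud, ``Approximate comparison of distance automata,'' \emph{Proc.\ STACS}, 2013.

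\bibitem{CDZ} T.~Colcombet, L.~Daviaud and F.~Zuleger, ``Size-change abstraction and max-plus automata,'' \emph{Proc.\ MFCS}, 2014.

\bibitem{CDEJR} G.~Cristadoro, M.~Degli Esposti, V.~Jak\v si\'c and R.~Raqu\'epas, ``On a waiting-time result of Kontoyiannis: mixing or decoupling?'' \emph{Stochastic Process.\ Appl.}, vol.~166, 2023.

\bibitem{Cs} I.~Csisz\'ar, ``The method of types,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~44, 1998.

\bibitem{CJPS} N.~Cuneo, V.~Jak\v si\'c, C.-A.~Pillet and A.~Shirikyan, ``Large deviations and fluctuation theorem for selectively decoupled measures on shift spaces,'' \emph{Rev.\ Math.\ Phys.}, vol.~31, 2019. arXiv:1712.09038.

\bibitem{CR} N.~Cuneo and R.~Raqu\'epas, ``Large deviations of return times and related entropy estimators on shift spaces,'' arXiv:2306.05277.

\bibitem{DGM} L.~Daviaud, P.~Guillon and G.~Merlet, ``Comparison of max-plus automata and joint spectral radius of tropical matrices,'' arXiv:1612.02647.

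\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd~ed. Springer, 1998.

\bibitem{FL} D.-J.~Feng and K.-S.~Lau, ``The pressure function for products of non-negative matrices,'' \emph{Math.\ Res.\ Lett.}, vol.~9, 2002.

\bibitem{Se} C.~Sert, ``Large deviation principle for random matrix products,'' \emph{Ann.\ Probab.}, vol.~47, 2019.

\bibitem{Si} I.~Simon, ``Factorization forests of finite height,'' \emph{Theoret.\ Comput.\ Sci.}, vol.~72, pp.~65--94, 1990.

\bibitem{WZ89} A.~D.~Wyner and J.~Ziv, ``Some asymptotic properties of the entropy of a stationary ergodic data source with applications to data compression,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~35, 1989.

\bibitem{ZM93} J.~Ziv and N.~Merhav, ``A measure of relative entropy between individual sequences with application to universal classification,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~39, 1993.

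\end{thebibliography}

\end{document}
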